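# A Necessary and Sufficient Condition on Pairwise Coupling for Robust Convergence in All Switching Networks of Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discontinuous coupling can synchronize non-identical systems, but the guarantees obtained from quadratic Lyapunov functions are only known to be sufficient. We prove a converse for fully actuated agents coupled by any memoryless odd function of their relative states, continuous or not. Such a law synchronizes all connected undirected switching networks, of every size, under a given mismatch per cut link and sufficiently small relative link errors, if and only if it satisfies a strict passivity inequality in one constant Euclidean metric. For diffusive plus sign coupling, the matrix conditions of Coraggio, DeLellis and di Bernardo are therefore necessary in this sense, and the exact critical gain is determined by linear matrix inequalities. For pure sign coupling, the critical gain is unchanged when the links are error-free. Switching is essential: on fixed graphs with error-free links, pure sign coupling admits a threshold based on the minimum density for every diagonally stable coupling matrix.

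## I. Introduction

Agents with different vector fields generally have no common trajectory, and linear diffusive coupling can only bring them close to one another [3], [4]. Exact agreement calls for other mechanisms, such as sign coupling [5] or funnel coupling [6].

Coraggio, DeLellis and di Bernardo [1], [2] added a sign layer with inner coupling matrix $\Gamma_d$ to a diffusive layer with matrix $\Gamma$. Under boundedness and QUAD assumptions, they proved convergence when one positive definite $P$ makes $P\Gamma$ positive definite and $P\Gamma_d$ strictly diagonally dominant. Their threshold for the discontinuous gain depends on the graph only through its minimum density. Their Lyapunov function does not depend on the graph, so their estimates also hold when the graph switches.

The same idea underlies passivity-based coordination [7]; see [8] for recent work on nonlinear couplings in heterogeneous networks. It is natural to suspect that it is conservative. A stable switched linear system need not have a common quadratic Lyapunov function [9], and the same is true of consensus algorithms [10]. Could a better Lyapunov function admit more coupling laws, or lower gains?

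We show that it cannot, provided that the guarantee must cover switching undirected networks of every size. Our results are the following.

- Theorem 6 characterizes the memoryless odd coupling laws that tolerate a given mismatch on all such networks, allowing small relative link errors. The condition is a single quadratic passivity inequality. With zero mismatch, it characterizes robust consensus.
- Corollary 7 shows that the matrix conditions of [1] are necessary in this sense, and gives the exact critical gain.
- Theorem 8 removes the link errors for pure sign coupling.
- Proposition 11 gives a new sufficient condition for fixed graphs. It shows that the converse fails without switching.

The main step is a construction. When no quadratic function exists, convex separation yields finitely many link configurations whose effects on the second moments of the states cancel. We turn this cancellation into an exact solution of a finite, unweighted, well-connected network, in which the agents rotate forever.

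The closest converse results that we know are the losslessness of the S-procedure [11] and the converse passivity theorem [12], and our use of separation follows that tradition. There, the destabilizing object is chosen from a large class of signals or operators. Here it must be assembled from integrators and copies of the given coupling law. We also use cut conditions from total variation consensus [13], Gale's flow theorem [14], and the method of canonical paths [15].

## II. Problem description and preliminaries

We study the network
$$
\dot x_i=f_i(x_i;t)-\sum_{j:\{i,j\}\in\mathcal E(t)}\phi_{ij}(t),\qquad i=1,\dots,N, \tag{1}
$$
where $x_i\in\mathbb R^n$, $N\ge2$, and $\phi_{ij}=-\phi_{ji}$ is the action of the link $\{i,j\}$. The *switching graph* $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ is undirected, unweighted, connected for all $t$, and piecewise constant. Solutions are absolutely continuous and link actions are measurable.

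We write $\tilde x=\frac1N\sum_ix_i$, $e_i=x_i-\tilde x$ and $\tilde f=\frac1N\sum_if_i(x_i;t)$. The norm $\|\cdot\|$ is Euclidean, $b_k$ is the $k$-th canonical basis vector, and $\operatorname{sym}A=(A+A^{\mathsf T})/2$. The notation $P\succ0$ means that $P$ is symmetric and positive definite.

*Control design.* A *coupling law* is an upper semicontinuous set-valued map $H:\mathbb R^n\rightrightarrows\mathbb R^n$, with nonempty compact convex values, such that $H(-r)=-H(r)$. In particular, $0\in H(0)$. The Filippov regularization [16] of any odd, measurable, locally bounded function is a coupling law.

When its two layers share a graph, the protocol of [1] corresponds to
$$
H(r)=c\,\Gamma r+c_d\,\Gamma_d\operatorname{Sign}(r). \tag{2}
$$
Here $\operatorname{Sign}(r)$ is the set of $s\in[-1,1]^n$ with $s_k=\operatorname{sign}r_k$ whenever $r_k\neq0$.

**Definition 1 (Link accuracy).** The links are *$\varepsilon$-accurate* if, for almost every $t$ and each link, with $r=x_i-x_j$, there are $r'$ and $v\in H(r')$ such that
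$$
\|r'-r\|\le\varepsilon\|r\|,\qquad \|\phi_{ij}-v\|\le\varepsilon\|v\|.
$$
They are *ideal* if $\varepsilon=0$. For (2), ideal links give the Filippov solutions of the network.

**Definition 2 (Load and minimum density).** For $\varnothing\ne S\subsetneq\mathcal V$, let $\partial S$ be the set of links leaving $S$. The *load* of a solution at time $t$ is
$$
\max_S\frac{\big\|\sum_{i\in S}(f_i(x_i;t)-\tilde f)\big\|_\infty}{|\partial S|}.
$$
The *minimum density* [2] of a graph is $\frac N2\min_S|\partial S|/(|S||S^c|)$. We denote by $\delta$ its minimum over time.

*Control objective.* A solution on $[0,t_+)$ *synchronizes* if the errors $e_i$ are bounded and, when $t_+=\infty$, tend to zero.

**Definition 3 (Tolerance).** The law $H$ *robustly tolerates the load* $\rho\ge0$ if there is $\varepsilon>0$ with the following property. For every $N$, all vector fields $f_i$ and every switching graph, each solution with $\varepsilon$-accurate links and load almost everywhere at most $\rho$ synchronizes.

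*Preliminary lemma.* The load is related to the usual mismatch bounds as follows.

**Lemma 4.**

(i) If $\|f_i(x_i;t)-w\|_\infty\le m$ for some $w\in\mathbb R^n$ and all $i$, then the load is at most $m/\delta$.

(ii) If the load is at most $\rho$, then for all $y_1,\dots,y_N\in\mathbb R^n$,
$$
\sum_iy_i^{\mathsf T}(f_i-\tilde f)\le\rho\sum_{\{i,j\}\in\mathcal E(t)}\|y_i-y_j\|_1 .
$$

*Proof.* For (i), write
$$
\sum_{i\in S}(f_i-\tilde f)=\frac{|S^c|}N\sum_{i\in S}(f_i-w)-\frac{|S|}N\sum_{i\notin S}(f_i-w).
$$
Its $\infty$-norm is at most $2m|S||S^c|/N\le m|\partial S|/\delta$.

For (ii), it suffices to treat $n=1$. With $S_s=\{i:y_i>s\}$, the left-hand side equals $\int\sum_{i\in S_s}(f_i-\tilde f)\,ds$. This is at most $\rho\int|\partial S_s|\,ds=\rho\sum_{\mathcal E(t)}|y_i-y_j|$. ∎

Thus, if a network is ultimately bounded, as assumed in [1], to a ball on which $\|f_i\|_\infty\le m$, its load is eventually at most $m/\delta$.

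## III. Persistent disagreement in switching networks

A link with relative state $r$ and action $g$ changes $\sum_ie_ie_i^{\mathsf T}$ at the rate $-2\operatorname{sym}(gr^{\mathsf T})$. We call a family $(r_l,g_l,w_l)_{l=1}^L$, with $r_l\ne0$ and $w_l>0$, *balanced* if
$$
\sum_{l=1}^Lw_l\operatorname{sym}(g_lr_l^{\mathsf T})=0. \tag{3}
$$
We now show that this identity alone suffices to sustain disagreement. No coupling law is involved yet.

**Proposition 5.** There is a constant $K_n$, depending only on $n$, with the following property. Take a balanced family, let $E=\operatorname{span}\{r_l\}$, and let $0<\beta<\min_l\|r_l\|$.

Then there are $N$, a switching graph that changes only at multiples of some $\theta>0$, and bounded smooth curves $x_i:[0,\infty)\to E$ such that:

(i) $\inf_t\max_{i,j}\|x_i-x_j\|>0$.

(ii) Between switches, each link is either *idle*, with $x_i=x_j$, or has an orientation $i\to j$ and a *type* $l$, with $\|x_i-x_j-r_l\|\le\beta$.

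(iii) Let $D_i^l$ be the number of links of type $l$ leaving $i$ minus the number entering $i$. Then
$$
\dot x_i=-\sum_lD_i^lg_l-\sum_j\psi_{ij}, \tag{4}
$$
where the link corrections $\psi_{ij}=-\psi_{ji}$ are measurable, vanish on idle links, and satisfy $\|\psi_{ij}\|_\infty\le\beta$.

(iv) $|D_i^l|\le K_n\delta$ and $\|\sum_j\psi_{ij}\|_\infty\le\beta\delta$.

*Proof.* **Step 1: a rotation.** Let $q=\dim E$. Among the vectors $w_lr_l$, choose $q$ that span a parallelepiped of maximal volume. Number them $1,\dots,q$ and make them the columns of $T\in\mathbb R^{n\times q}$. By Cramer's rule,
$$
w_lr_l=Ta_l,\qquad \|a_l\|_\infty\le1,\qquad a_l=b_l\in\mathbb R^q\ \text{ for } l\le q.
$$

Put $F=\sum_lg_la_l^{\mathsf T}$. Identity (3) says that $FT^{\mathsf T}=-TF^{\mathsf T}$. Multiplying on the right by $T(T^{\mathsf T}T)^{-1}$ gives $F=T\Omega$ for some $\Omega\in\mathbb R^{q\times q}$. Then $T(\Omega+\Omega^{\mathsf T})T^{\mathsf T}=0$, so
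$$
\sum_lg_la_l^{\mathsf T}=T\Omega,\qquad \Omega^{\mathsf T}=-\Omega. \tag{5}
$$

Fix an integer $k_0\ge1$ and $\zeta>0$ such that
$$
\max_l\|r_l\|/k_0+4\zeta\|T\|\le\beta. \tag{6}
$$
Let $R$ be large. The constants in $O(\cdot)$ below are independent of $R$ and of time.

Partition the unit ball $B\subset\mathbb R^q$ into $N_0$ cells of equal volume and diameter at most $\zeta/R$, as in Lemma 12(i) of the Appendix. Let $y_i(0)$ be their centroids, put $\Lambda=\lceil N_0R\rceil$, and define
$$
y_i(t)=e^{-t\Lambda\Omega/R}y_i(0),\qquad x_i(t)=RTy_i(t).
$$
These curves are bounded, sum to zero, and satisfy (i). By (5),
$$
\dot x_i=-\Lambda\sum_l(a_l^{\mathsf T}y_i)\,g_l. \tag{7}
$$

Choose $\theta>0$ so that the rotation moves each point of $B$ by at most $\zeta/R$ within a time $\theta$. We construct the graph on one interval between consecutive multiples of $\theta$. Let $C_i$ be the cells rotated to the start of that interval. They still partition $B$. Throughout the interval, $y_i(t)$ is within $2\zeta/R$ of every point of $C_i$.

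**Step 2: a weighted graph of chords.** Let $\pi$ be the uniform probability measure on $B$. Let $\nu_l$ be the measure on the ordered pairs $(y,y-\tau a_l)\in B\times B$, $\tau>0$, given by $\frac12\|a_l\|^2\,\pi(dy)\,d\tau$.

For $i\neq j$, give the arc $i\to j$ of type $l$ the weight $W_{ij}^l=N_0\nu_l(C_i\times C_j)$. Lemma 12(ii) and (iii) give
$$
\sum_j(W_{ij}^l-W_{ji}^l)=a_l^{\mathsf T}y_i(t)+O(1/R), \tag{8}
$$
$$
W(\partial S)\ge2\kappa\,|S||S^c|/N_0. \tag{9}
$$
Here $W(\partial S)$ is the total weight of the arcs crossing the cut in either direction, and $\kappa>0$ depends only on $n$.

**Step 3: links of the prescribed lengths.** Call an arc $i\to j$ of type $l$ *long* if some $y\in C_i$ and $y'\in C_j$ satisfy $y-y'=\tau a_l$ with $Rw_l\tau\ge k_0$. Delete all other arcs.

The total deleted weight at any vertex is at most $\sum_l\|a_l\|^2k_0/(Rw_l)=O(1/R)$, so (8) remains true. A cut loses at most $O(1/R)\min(|S|,|S^c|)$, and
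$$
\min(|S|,|S^c|)\le2|S||S^c|/N_0. \tag{10}
$$
For large $R$, inequality (9) therefore remains true with $\kappa$ in place of $2\kappa$.

For each long arc, divide the segment from $y$ to $y'$ into $k=\lfloor Rw_l\tau\rfloor\ge k_0$ equal parts. Replace the arc by the directed walk through the cells containing the division points, giving every step the type and weight of the original arc. This preserves the left-hand side of (8) and does not decrease any cut.

The image under $RT$ of each part of the segment is $(Rw_l\tau/k)\,r_l$. By (6), every new arc $i\to j$ of type $l$ satisfies $\|x_i-x_j-r_l\|\le\beta$ throughout the time interval. In particular, $i\ne j$.

Merge arcs with the same ordered endpoints and type, and round their weights up to multiples of $1/\Lambda$. This changes (8) by at most $2N_0/\Lambda\le 2/R$. Multiplying the weights by $\Lambda$, we obtain a multigraph with
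$$
D_i^l=\Lambda\big(a_l^{\mathsf T}y_i(t)+O(1/R)\big),\qquad |\partial S|\ge\kappa\Lambda\,|S||S^c|/N_0. \tag{11}
$$
For fixed $R$, its number of arcs is bounded independently of the time interval.

**Step 4: removing the residual.** Put $\omega_i=-\dot x_i-\sum_lD_i^lg_l$. Then $\sum_i\omega_i=0$, and (7) and (11) give $\omega_i=O(\Lambda/R)$. Fix $R$ so large that
$$
\|\omega_i\|_\infty\le\beta\kappa\Lambda/2,\qquad |D_i^l|\le2\sqrt n\,\Lambda. \tag{12}
$$
By (10)–(12), $\|\sum_{i\in S}\omega_i\|_\infty\le\beta|\partial S|$ for every $S$.

Gale's theorem [14] states that a zero-sum scalar supply on an undirected graph is the divergence of a flow within given capacities if and only if the supply of each vertex set is at most the capacity of its cut. Applying it to each coordinate gives flows $\psi$ on the arcs, with $\|\psi\|_\infty\le\beta$ and divergence $\omega$. We take the flow of least Euclidean norm, which is measurable in time. This proves (4) on the multigraph.

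**Step 5: a simple graph.** Take an integer $M\ge\kappa\Lambda$ that exceeds the number of arcs on every time interval. Replace each vertex $i$ by a cluster of $M$ agents, all with state $x_i$, joined pairwise by idle links.

Replace each arc by a perfect matching between its two clusters, with the same orientation, type and correction $\psi$. Using distinct cyclic shifts makes these matchings edge-disjoint. The result is a simple unweighted graph on $N=MN_0$ agents that satisfies (i)–(iii).

Let a set $U$ of agents contain a fraction $s_i$ of cluster $i$. A matching between clusters $i$ and $j$ contributes at least $M|s_i-s_j|$ links to $\partial U$. Integrating the cut bound in (11) over the level sets of $s$, and adding the idle links, we get
$$
\begin{aligned}
|\partial U|&\ge\frac{\kappa\Lambda M}{N_0}\sum_{i<j}|s_i-s_j|+M^2\sum_is_i(1-s_i)\\
&\ge\kappa\Lambda M\Big(\frac1{N_0}\sum_{i<j}(s_i-s_j)^2+\sum_is_i(1-s_i)\Big)
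=\kappa\Lambda\frac{|U||U^c|}{N}.
\end{aligned}
$$
Hence the graph is always connected and $\delta\ge\kappa\Lambda/2$. Together with (12), this proves (iv) with $K_n=4\sqrt n/\kappa$. ∎

## IV. Convergence of heterogeneous switching networks

We can now give the main result. Below, $C_n$ denotes a constant that depends only on $n$.

**Theorem 6.** Let $H$ be any coupling law and let $\rho\ge0$. The following are equivalent.

(a) $H$ robustly tolerates the load $\rho$.

(b) There are $P\succ0$ and $\eta>0$ such that, for all $r\ne0$ and $v\in H(r)$,
$$
v\neq0\qquad\text{and}\qquad r^{\mathsf T}Pv\ge\rho\|Pr\|_1+\eta\|r\|\|v\|. \tag{13}
$$

If (b) holds and $\rho>0$, synchronization occurs in finite time.

If (b) fails, then for every $\varepsilon>0$ there is a non-synchronizing solution with $\varepsilon$-accurate links and load at most $\rho$. Its vector fields depend only on time and satisfy $\|f_i\|_\infty\le C_n\rho\delta$.

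*Proof.* **Sufficiency.** This is the Lyapunov argument of [1], with Lemma 4(ii) as the estimate of the mismatch. Let $V=\frac12\sum_ie_i^{\mathsf T}Pe_i$ and $r_{ij}=x_i-x_j$. Then
$$
\dot V\le-\sum_{\{i,j\}\in\mathcal E(t)}\big(r_{ij}^{\mathsf T}P\phi_{ij}-\rho\|Pr_{ij}\|_1\big).
$$
By Hölder's inequality, (13) implies $\|v\|\ge\|v\|_\infty\ge\rho$. For a link with $r\neq0$ and $\varepsilon<1$, apply (13) to the pair $(r',v)$ of Definition 1. This gives
$$
r^{\mathsf T}P\phi-\rho\|Pr\|_1\ge\big[\eta(1-\varepsilon)-(2+\sqrt n)\|P\|\varepsilon\big]\|r\|\|v\|.
$$
Choose $\varepsilon>0$ so that the bracket is at least $\eta/2$. This choice does not depend on the network. Then $V$ is non-increasing, so the errors are bounded.

Suppose that $V$ had a positive limit. By connectivity, at each time some link would have $r$ and $r'$ in a fixed compact set that excludes the origin. On that set $\|v\|$ has a positive lower bound, by upper semicontinuity and (13). Thus $\dot V$ would stay below a negative constant, which is impossible. Hence $V\to0$.

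If $\rho>0$, then $\dot V\le-\frac12\eta\rho\max_i\|e_i\|$. So $\sqrt V$ decreases at least at a fixed positive rate until it vanishes.

**Necessity.** Assume that (b) fails, and fix $\varepsilon>0$.

First suppose that $\|v\|_\infty\le\rho$ for some $r\ne0$ and $v\in H(r)$. Two agents with $f_1=v$, $f_2=-v$ and $x_1-x_2=r$ are then at equilibrium, with $\delta=1$ and load at most $\rho$. This is the required solution.

We may therefore assume that $\|v\|_\infty>\rho$ whenever $r\neq0$ and $v\in H(r)$. Then
$$
\mathcal Z=\operatorname{cl}\Big\{\Big(\frac r{\|r\|},\frac{v-u}{\|v\|}\Big):\ r\ne0,\ v\in H(r),\ \|u\|_\infty\le\rho\Big\}
$$
is compact. So is the convex hull $\mathcal K$ of the matrices $\operatorname{sym}(\hat g\hat r^{\mathsf T})$ with $(\hat r,\hat g)\in\mathcal Z$.

*Case 1: $0\notin\mathcal K$.* Strict separation gives a symmetric $P$ and $\eta>0$ such that $\hat r^{\mathsf T}P\hat g\ge\eta$ on $\mathcal Z$. Minimizing over $u$ gives (13). In particular, $P$ is nonsingular. Since (b) fails, $P$ has a negative eigenvalue.

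Take two agents with $f_i=0$ and an ideal link, so that $\dot r\in-2H(r)$. By (13), $r^{\mathsf T}Pr$ is non-increasing. A maximal solution starting with $r^{\mathsf T}Pr<0$ therefore stays away from zero. It is either unbounded or defined for all time, and in neither case does it synchronize.

*Case 2: $0\in\mathcal K$.* Carathéodory's theorem gives $L\le n(n+1)/2+1$ points $(\hat r_l,\hat g_l)\in\mathcal Z$ and weights $\lambda_l>0$ with
$$
\sum_l\lambda_l\operatorname{sym}(\hat g_l\hat r_l^{\mathsf T})=0.
$$
For small $\xi>0$, choose $r_l'\neq0$, $v_l\in H(r_l')$ and $u_l$ with $\|u_l\|_\infty\le\rho$ such that
$$
\Big\|\frac{r_l'}{\|r_l'\|}-\hat r_l\Big\|\le\xi,\qquad
\Big\|\frac{v_l-u_l}{\|v_l\|}-\hat g_l\Big\|\le\xi.
$$
The family
$$
r_l=\|r_l'\|\hat r_l,\qquad g_l=\|v_l\|\hat g_l,\qquad w_l=\frac{\lambda_l}{\|r_l'\|\|v_l\|}
$$
is balanced. Apply Proposition 5. Set $\phi_{ij}=0$ on idle links, and
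$$
\phi_{ij}=g_l+u_l+\psi_{ij}\ \text{ on links } i\to j \text{ of type } l,\qquad f_i=\sum_lD_i^lu_l.
$$
By (4), the curves $x_i$ solve (1), and they do not synchronize.

On a link of type $l$ we have
$$
\|x_i-x_j-r_l'\|\le\beta+\xi\|r_l'\|,\qquad \|\phi_{ij}-v_l\|\le\xi\|v_l\|+\sqrt n\,\beta.
$$
Taking first $\xi$ and then $\beta$ small makes all links $\varepsilon$-accurate.

Finally, $\tilde f=0$, and $\sum_{i\in S}f_i$ is a sum of terms $\pm u_l$ over the typed links in $\partial S$. The load is thus at most $\rho$. Proposition 5(iv) gives $\|f_i\|_\infty\le LK_n\rho\delta$. ∎

We next specialize to (2). For a square matrix $A$, put
$$
\mu_k(A)=A_{kk}-\sum_{j\ne k}|A_{kj}|,
$$
so that the quantity $\mu_\infty^-(A)$ of [1] is $\min_k\mu_k(A)$. For $s\in\operatorname{Sign}(r)$,
$$
r^{\mathsf T}As\ge\sum_k|r_k|\,\mu_k(A), \tag{14}
$$
with equality for $r=b_k$ and a suitable $s$. Define
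$$
\gamma=\sup\Big\{\min_k\frac{\mu_k(P\Gamma_d)}{\|Pb_k\|_1}:\ P\succ0,\ \operatorname{sym}(P\Gamma)\succ0\Big\}, \tag{15}
$$
with $\sup\varnothing=-\infty$. Let $\gamma_0$ be the same supremum without the constraint involving $\Gamma$.

**Corollary 7.** Let $\rho,c,c_d>0$, and let $\Gamma$ be nonsingular. The law (2) robustly tolerates the load $\rho$ if and only if $c_d\gamma>\rho$. In particular, it robustly tolerates some positive load if and only if there is $P\succ0$ with
$$
\operatorname{sym}(P\Gamma)\succ0,\qquad \mu_\infty^-(P\Gamma_d)>0.
$$
For $c=0$, the law robustly tolerates $\rho$ if and only if $c_d\gamma_0>\rho$.

*Proof.* Suppose that (13) holds. Letting $r\to\infty$ along rays gives $r^{\mathsf T}P\Gamma r\ge\eta\|r\|\|\Gamma r\|$, so $\operatorname{sym}(P\Gamma)\succ0$. Letting $r\to0$ along $b_k$ gives
$$
c_d\,b_k^{\mathsf T}P\Gamma_ds\ge\rho\|Pb_k\|_1+\eta c_d\|\Gamma_ds\|,\qquad s\in\operatorname{Sign}(b_k).
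$$
Since $\rho>0$, this forces $\Gamma_ds\ne0$. The equality case of (14) then gives $c_d\mu_k(P\Gamma_d)>\rho\|Pb_k\|_1$ for all $k$. Hence $c_d\gamma>\rho$.

Conversely, let $P$ be admissible in (15) and satisfy these strict inequalities. By (14) and $\|Pr\|_1\le\sum_k|r_k|\|Pb_k\|_1$, there is $\eta'>0$ such that
$$
r^{\mathsf T}Pv\ge\rho\|Pr\|_1+\eta'\|r\|(1+c\|r\|),\qquad v\in H(r).
$$
Since $\|v\|$ is at most a constant times $1+c\|r\|$, condition (13) follows. For $c=0$, omit the limit $r\to\infty$. ∎

For pure sign coupling, link errors play no role in the critical gain.

**Theorem 8.** Consider (2) with $c=0$, $c_d>0$ and ideal links.

(i) If $0\le\rho<c_d\gamma_0$, every solution with load at most $\rho$, on every switching graph, synchronizes in finite time.

(ii) If $\rho>c_d\max(\gamma_0,0)$, some switching network has a Filippov solution that does not synchronize, with load at most $\rho$ and $\|f_i\|_\infty\le C_n\rho\delta$. The time between switches can be made arbitrarily long.

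*Proof.* Part (i) follows from Theorem 6 and Corollary 7, applied with a load bound in $(\rho,c_d\gamma_0)$.

For (ii), absorb $c_d$ into $\Gamma_d$ and choose $\rho_0$ with $\max(\gamma_0,0)<\rho_0<\rho$. Consider the convex hull of the matrices
$$
\operatorname{sym}\big((\Gamma_ds-u)b_k^{\mathsf T}\big),\qquad 1\le k\le n,\quad s\in\operatorname{Sign}(b_k),\quad \|u\|_\infty\le\rho_0.
$$

If this compact set excludes zero, separation gives a symmetric $P$ with $\mu_k(P\Gamma_d)>\rho_0\|Pb_k\|_1$ for all $k$. This $P$ is nonsingular by (14), and it is not positive definite because $\rho_0>\gamma_0$. Two agents then fail to synchronize, as in Case 1 above.

Otherwise, group the terms with equal $k$, using convexity in $(s,u)$. We obtain a nonempty index set $I$ and, for $k\in I$, data $w_k>0$, $s^k\in\operatorname{Sign}(b_k)$ and $\|u_k\|_\infty\le\rho_0$ such that
$$
A=\sum_{k\in I}w_k(\Gamma_ds^k-u_k)b_k^{\mathsf T}
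$$
is skew-symmetric. Let $E=\operatorname{span}\{b_k:k\in I\}$, and let $\Pi$ be the orthogonal projection onto $E$.

We move the directions $b_k$ into open orthants of $E$. Write $s^k=\sum_\sigma p_{k\sigma}\sigma$ as a convex combination with positive weights, where
$$
\sigma_k=1,\qquad \sigma_j\in\{-1,1\}\ \ (j\in I),\qquad \sigma_j=s^k_j\ \ (j\notin I).
$$
For small $h>0$, put $r_{k\sigma}=b_k+h\Pi\sigma$. Then $\sigma\in\operatorname{Sign}(r)$ for every $r\in E$ with $\|r-r_{k\sigma}\|<h$. Moreover,
$$
\sum_{k,\sigma}w_kp_{k\sigma}(\Gamma_d\sigma-u_k)r_{k\sigma}^{\mathsf T}=A+hA_1,
$$
where $A_1$ does not depend on $h$ and has its rows in $E$.

The vectors $\bar r_k=\sum_\sigma p_{k\sigma}r_{k\sigma}=b_k+h\Pi s^k$ form a basis of $E$ close to the canonical one. We can therefore find $u_k'=u_k+O(h)$ with $\sum_kw_k(u_k'-u_k)\bar r_k^{\mathsf T}=hA_1$. The family
$$
\big(r_{k\sigma},\ \Gamma_d\sigma-u_k',\ w_kp_{k\sigma}\big)
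$$
is then balanced. It spans $E$ and has at most $n2^{n-1}$ members.

Apply Proposition 5 with $\beta<h$. Set $\phi_{ij}=\Gamma_d\sigma$ on links of type $(k,\sigma)$, and $\phi_{ij}=0$ on idle links. All these links are ideal. By (4), equation (1) holds with
$$
f_i=\sum_{k,\sigma}D_i^{k\sigma}u_k'-\sum_j\psi_{ij}.
$$
The load is at most $\rho_0+O(h)+\beta$, which is below $\rho$ for small $h$. Proposition 5(iv) gives the bound on $\|f_i\|_\infty$.

Finally, replace $x(t)$, $\mathcal G(t)$ and $f_i(t)$ by $\lambda x(t/\lambda)$, $\mathcal G(t/\lambda)$ and $f_i(t/\lambda)$, for $\lambda>0$. This preserves the equations and all the bounds, and multiplies the time between switches by $\lambda$. ∎

**Remark 9 (Comparison with [1]).** Corollary 7 also holds when the two layers may use different switching graphs, with the load measured on the sign layer. Accurate diffusive links contribute non-positive terms to $\dot V$, and a common graph is a special case.

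Suppose that the mismatch is bounded by $m$, as in Lemma 4(i). If $\gamma>0$, then $c_d>m/(\gamma\delta)$ suffices. By the last statement of Theorem 6, no robust, network-independent threshold $Km/\delta$ can have $K<1/(C_n\gamma)$. If $\gamma\le0$, no such threshold exists at all. A positive $\gamma$ can be computed by bisection on linear matrix inequalities.

The rotating solutions are bounded. Let $\mathcal B$ be a closed ball about the origin that contains all their states $x_i(t)$. Adding $-(x-\operatorname{proj}_{\mathcal B}x)$ to every $f_i$ leaves these solutions unchanged, and makes the agents strongly strictly semipassive and QUAD$(I,0)$ in the sense of [1].

**Remark 10 (Consensus).** With $\rho=0$, Theorem 6 characterizes robust consensus of integrators, and it applies to continuous laws as well. For example, suppose that each link may use any matrix in the convex hull of $\Gamma_1,\dots,\Gamma_J$. Condition (b) is then equivalent to $\operatorname{sym}(P\Gamma_j)\succ0$ for all $j$. A common quadratic Lyapunov function is thus necessary for robust consensus on all switching networks, although it is not necessary for two agents [9].

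## V. Fixed graphs and an example

We finally show that switching cannot be dropped from Theorem 8. Diagonal stability is a classical sufficient condition for a single multivariable relay [17]. On fixed graphs it also yields a threshold of the form $Km/\delta$.

**Proposition 11.** Let $Q\succ0$ be diagonal, with $\lambda=\lambda_{\min}(\operatorname{sym}(Q\Gamma_d))>0$. Consider (2) with $c=0$ and ideal links on a fixed connected graph. Suppose that $\|f_i(x_i;t)-w(t)\|_\infty\le m$ along a solution, for some $w(t)$ and all $i$. If
$$
c_d>\frac{2n\|Q\|\,m}{\lambda\delta},
$$
then the solution synchronizes in finite time.

*Proof.* Write $\phi_{ij}=c_d\Gamma_ds_{ij}$ and $p_i=\sum_js_{ij}$. Then $\sum_ip_i=0$ and $\dot x_i=f_i-c_d\Gamma_dp_i$. For $V=\sum_{\{i,j\}\in\mathcal E}\|Q(x_i-x_j)\|_1$, we have $\dot V=\sum_ip_i^{\mathsf T}Q\dot x_i$ almost everywhere.

Suppose that $V>0$. Let $z$ be a coordinatewise median of the states, and put $S=\{i:x_i\ne z\}\neq\varnothing$ and $\bar p=\sum_{i\in S}p_i$.

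At almost every time, agents with equal states have equal velocities. If $S^c\ne\varnothing$, the common velocity on $S^c$ is therefore $\bar f+c_d\Gamma_d\bar p/|S^c|$, where $\bar f$ is the mean of the $f_i$ over $S^c$. Hence
$$
\dot V=\sum_{i\in S}p_i^{\mathsf T}Q(f_i-\bar f)-c_d\sum_{i\in S}p_i^{\mathsf T}Q\Gamma_dp_i-\frac{c_d}{|S^c|}\bar p^{\mathsf T}Q\Gamma_d\bar p.
$$
If $S^c=\varnothing$, the same formula holds with $\bar f=w$ and without the last term. With $Y=\sum_{i\in S}\|p_i\|_1$, the Cauchy–Schwarz inequality gives, in both cases,
$$
\dot V\le2m\|Q\|Y-\frac{c_d\lambda Y^2}{n|S|}.
$$

Let $U$ be the set of agents whose $k$-th coordinate exceeds $z_k$. Then $|U|\le N/2$, and the $k$-th coordinate of $\sum_{i\in U}p_i$ equals $|\partial U|\ge\delta|U|$. The same holds, with the opposite sign, for the agents below $z_k$. These $2n$ sets cover $S$, so $Y\ge\delta|S|\ge\delta$. It follows that
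$$
\dot V\le-\delta\big(c_d\lambda\delta/n-2m\|Q\|\big)<0
$$
for as long as $V>0$. ∎

As an example, take $c=0$, ideal links, and
$$
\Gamma_d=\begin{bmatrix}1&-a\\ a&1\end{bmatrix}.
$$
Proposition 11 with $Q=I$ shows that $c_d>4m/\delta$ synchronizes every fixed connected graph, whatever the value of $a$.

To compute $\gamma_0$, let $J$ be the rotation by a right angle. It commutes with $\Gamma_d$ and permutes the coordinate axes. For $g\ge0$, the constraints $\mu_k(P\Gamma_d)\ge g\|Pb_k\|_1$, $k=1,2$, define a convex cone that is invariant under $P\mapsto J^{\mathsf T}PJ$. Since $P+J^{\mathsf T}PJ=(\operatorname{tr}P)I$, it suffices to test $P=I$. Thus
$$
\max(\gamma_0,0)=\max(1-|a|,0).
$$

By Theorem 8, the critical gain for a load $\rho>0$ on switching networks is exactly $\rho/(1-|a|)$ when $|a|<1$. When $|a|\ge1$, no gain suffices: for every $c_d$ and every positive load bound, some switching network fails to synchronize. This happens although $\operatorname{sym}\Gamma_d=I$ and the graph is connected at all times.

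## VI. Conclusions

We characterized the memoryless odd coupling laws that robustly synchronize fully actuated heterogeneous agents on all connected undirected switching networks. One quadratic inequality is both necessary and sufficient. For diffusive plus sign coupling, it gives the exact worst-case critical gain and shows that the matrix conditions of [1] cannot be weakened in this setting.

The converse concerns the worst case over network sizes, switching signals and agents. A particular network may synchronize with smaller gains. Characterizing the laws that work on all fixed graphs, and treating directed links or links with memory, are left open.

## Appendix

**Lemma 12.** Let $B\subset\mathbb R^q$ be the closed unit ball, with volume $|B|$ and uniform probability measure $\pi$. For $a\ne0$, let $\nu_a$ be the measure $\frac12\|a\|^2\pi(dy)\,d\tau$ on the pairs $(y,y-\tau a)\in B\times B$, $\tau>0$.

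(i) $B$ has finite measurable partitions into cells of equal volume and arbitrarily small diameter.

(ii) For measurable $U\subset B$,
$$
\nu_a(U\times B)-\nu_a(B\times U)=\int_Ua^{\mathsf T}y\,\pi(dy).
$$

(iii) Let $X_U$ be the set of pairs in $B\times B$ with exactly one point in $U$. Then
$$
\sum_{k=1}^q\nu_{b_k}(X_U)\ge\frac{2|B|}{4^q}\,\pi(U)\big(1-\pi(U)\big).
$$

*Proof.* (i) Choose the coordinates of a point of $B$ successively, by their conditional quantiles under $\pi$. This defines a continuous map from $[0,1]^q$ onto $B$ that is injective on the open cube and carries Lebesgue measure to $\pi$. Take the images of the cubes of a fine grid, and assign the null overlaps arbitrarily. Uniform continuity gives the bound on the diameters.

(ii) For $y\in B$, the point $y+\tau a$ lies in $B$ exactly when $\tau_-\le\tau\le\tau_+$, where $\tau_-\le0\le\tau_+$ are the roots of
$$
\|a\|^2\tau^2+2(a^{\mathsf T}y)\tau+\|y\|^2-1=0.
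$$
With respect to $\pi$, the first marginal of $\nu_a$ has density $-\frac12\|a\|^2\tau_-$. By translation invariance, the second has density $\frac12\|a\|^2\tau_+$. Their difference is $-\frac12\|a\|^2(\tau_-+\tau_+)=a^{\mathsf T}y$.

(iii) Given $y,y'\in B$, change the coordinates of $y$ into those of $y'$ one at a time, treating first those whose absolute value decreases. All intermediate points lie in $B$. If $(y,y')\in X_U$, at least one step $(z,z')$ belongs to $X_U$.

Fix the coordinate $k$ changed in that step and the set of coordinates changed earlier. For each $k$ there are $2^{q-1}$ such sets. Up to a permutation of coordinates, $(y,y')$ consists of $z$, the number $z_k'$, and $q-1$ further numbers in $[-1,1]$. The set of $(z,z_k')$ with $(z,z')\in X_U$ has Lebesgue measure $4|B|\nu_{b_k}(X_U)$.

The Lebesgue measure of $X_U$ in $\mathbb R^{2q}$ therefore satisfies
$$
2|B|^2\pi(U)\big(1-\pi(U)\big)\le2^{q-1}\cdot2^{q-1}\cdot4|B|\sum_k\nu_{b_k}(X_U),
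$$
which is the claim. ∎

In (9), one may thus take $\kappa=\min_{1\le q\le n}4^{-q}|B_q|$, where $B_q$ is the unit ball of $\mathbb R^q$.
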